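# PAC Total Ranking Beyond the Worst Case: Instance-Wise Lower Bounds and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies adaptive PAC total ranking under the multinomial logit (MNL) model with bounded score ratios. Ren, Liu, and Shroff (2018) showed that the worst instance costs $\Theta(n\epsilon^{-2}\log(n/\delta))$ queries. We determine how far this can be improved on individual instances with $n\ge1/\epsilon$. We prove an explicit lower bound $H$ that holds for queries of any size, even for algorithms tailored to the instance. When the tolerance is measured on log-scores, a single pairwise algorithm attains $H$ up to the factor $1+\frac{\log(1/\epsilon)+\log\log\log n}{\log(1/\delta)}$. For $\epsilon^{-2}\le n\le e^{1/\epsilon}$, no single algorithm achieves a smaller order of loss. The same bounds hold for additive tolerance, with $\epsilon-\epsilon^2$ in place of $\epsilon$ in the upper bound. New rates follow. For example, evenly spaced scores of spread $(1-\eta)\epsilon$ make every ranking correct, yet they cost $\Theta(n\epsilon^{-2}\sqrt{\log n\,\log(1/\eta)})$ queries over a wide range of small $\eta$.

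## 1 Introduction

In PAC total ranking, a learner repeatedly shows a set of items to a user and observes a noisy favorite. With probability $1-\delta$, it must then order all $n$ items so that no pair whose scores differ by more than $\epsilon$ is inverted. Under the MNL model, Ren, Liu, and Shroff (2018) gave an algorithm, PDTR, that uses $O(n\epsilon^{-2}\log(n/\delta))$ queries, and a matching worst-case lower bound.

They set average-case bounds aside, and remarked that some instances are much easier: if all scores are closer than $\epsilon$, any order will do. However, an algorithm that must be correct on every instance has to discover this from its queries. We ask what that discovery costs and, more generally, which instances require the factor $\log n$.

The gaps between neighboring scores do not answer this question, since most of them are $O(\epsilon)$ whenever $n\ge1/\epsilon$. We show that the cost of an item depends on how many items could lie *unnoticed* outside a window of width $\epsilon$ around it. That number depends in turn on the total number of queries, which leads to a variational formula.

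## 2 Problem Formulation

Item $i\in[n]$ has a preference score $\theta_i>0$. A query over $S\subseteq[n]$ returns $i\in S$ with probability $\theta_i/\sum_{j\in S}\theta_j$, independently of the past. As in Ren, Liu, and Shroff (2018), we normalize $\max_i\theta_i=1$ and impose the RBC condition: all ratios $\theta_i/\theta_j$ are at most a known constant $C$. We take $C\ge4$.

Each item has a *position* $x_i$. A permutation is an *$\epsilon$-ranking* if $x_i\ge x_j-\epsilon$ whenever $i$ is ranked above $j$. We treat both criteria in common use.

- The **additive criterion** has $x_i=\theta_i$. This is the criterion of Ren, Liu, and Shroff (2018).
- The **ratio criterion** has $x_i=\log\theta_i$. After reparametrizing $\epsilon$, this is the usual tolerance on pairwise winning probabilities (Szörényi et al. 2015).

With $\epsilon'=-\log(1-\epsilon)\ge\epsilon$, every ratio $\epsilon'$-ranking is an additive $\epsilon$-ranking.

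An algorithm $\mathcal A$ is *$\delta$-correct* if, on every RBC instance, it stops almost surely and returns an $\epsilon$-ranking with probability at least $1-\delta$. Let $T_{\mathcal A}(\theta)$ be its expected number of queries when the items are labeled uniformly at random.

**Problem 1 (Instance-wise PAC total ranking).** Determine $\mathrm{OPT}(\theta)=\inf_{\mathcal A}T_{\mathcal A}(\theta)$, where $\mathcal A$ ranges over $\delta$-correct algorithms. Determine also how closely one algorithm can approach $\mathrm{OPT}(\theta)$ for all $\theta$.

Queries may have any size, so our lower bounds apply to $l$-wise queries for every $l$. Our algorithms use pairs. Repeating an $l$-wise query until one of two given items wins simulates a pairwise query at expected cost $O(l)$, so the upper bounds on expected cost also hold for every constant $l$.

Throughout, $\delta\le1/4$, $L=\log(1/\delta)$, $n\ge1/\epsilon$, and $\epsilon$ is below a sufficiently small constant. All constants depend only on $C$. An instance is *interior* if its score ratios are at most $C/2$, so that small perturbations of it satisfy the RBC condition.

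**The complexity measure.** Let $I$ be a compact interval, possibly a point, and let $d$ denote distance. For $\lambda>0$, define

$$
\Phi_\lambda(I)=\sum_{j=1}^n\min\Big\{1,\frac1{\lambda\, d(x_j,I)^2}\Big\},\qquad
\rho_i(I)=\max_{t\in I}|t-x_i|,\qquad
f_i(I)=\frac{\log(1+\Phi_\lambda(I))+L}{\rho_i(I)^2},
$$

where $1/0=\infty$. Informally, $\Phi_\lambda(I)$ items can be moved into $I$ without being noticed in $\lambda$ queries, and $f_i(I)$ is the cost of telling item $i$ apart from all of them. Now set

$$
h_i(\lambda)=\sup_{d(I,J)\ge\epsilon}\min\{f_i(I),f_i(J)\},\qquad
H_\epsilon(\theta)=\inf_{\lambda>0}\Big\{\lambda+\sum_{i=1}^n h_i(\lambda)\Big\}.
$$

The quantity $H_\epsilon$ is nonincreasing in $\epsilon$. One of $I,J$ always has $\rho_i\ge\epsilon/2$, and the points $x_i\pm\epsilon/2$ form an admissible pair. Hence

$$
4\epsilon^{-2}L\le h_i(\lambda)\le4\epsilon^{-2}\log\frac{n+1}{\delta}.\tag{1}
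$$

## 3 Related Work

Worst-case bounds for PAC total ranking were developed by Szörényi et al. (2015), Falahatgar et al. (2017; 2018), Ren, Liu, and Shroff (2018), and Saha and Gopalan (2019). They settle the order $n\epsilon^{-2}\log(n/\delta)$.

Gap-dependent bounds are known for exact and coarse ranking (Heckel et al. 2019; Katariya et al. 2018; Ren, Liu, and Shroff 2019) and for exact top-$k$ selection under the MNL model (Chen, Li, and Mao 2018). These do not separate instances of our problem in which most gaps are below $\epsilon$. Degenne and Koolen (2019) handle problems with many correct answers in the limit $\delta\to0$, where the terms studied here disappear. To our knowledge, no earlier work characterizes PAC total ranking instance by instance at a given confidence.

The benchmark $\mathrm{OPT}$ is the one used for best-arm identification in the gap-entropy conjecture of Chen and Li (2016). That conjecture was recently resolved by Aronow, Kallus, and Lopatto (2026); see also Yao, Zhao, and Zhou (2026).

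The closest lower bounds are those of Simchowitz, Jamieson, and Recht (2017) and Chen, Li, and Qiao (2017). They show that an arm must be sampled $\Omega(r^{-2}\log m)$ times to be singled out from $m$ arms within distance $r$. Our Lemma 2 is a tail version of this fact, with a short coupling proof. In our problem no particular item needs to be singled out, and the competing items may be absent from the instance. The new step is to create them by an undetectable random perturbation.

Our algorithm borrows random subsampling of arms (Katz-Samuels and Jamieson 2020) and optimistic refinement of confidence bounds (Jamieson et al. 2014).

## 4 Lower Bound Analysis

We use the reduction to coins of Ren, Liu, and Shroff (2018). Give item $i$ a coin of bias $\mu_i=\theta_i/2$. To answer a query over $S$, toss uniformly chosen coins of $S$ until one shows heads, and return that item. This reproduces the MNL law.

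All biases below lie in $[\frac1{2C},\frac34]$, so a query takes at most $2C$ tosses in expectation. Thus $\mathcal A$, run on uniformly random labels, becomes a *coin algorithm*. If $N_i$ counts the tosses of item $i$, then

$$
N:=\sum_i\mathbb E N_i\le2C\,T_{\mathcal A}(\theta).\tag{2}
$$

### 4.1 Lower Bound for Each Instance

**Theorem 1 (Instance-wise lower bound).** Under either criterion, every interior instance satisfies $\mathrm{OPT}(\theta)=\Omega(H_\epsilon(\theta))$.

*Proof outline.* Fix an item $i$ and intervals $I,J$ at distance at least $\epsilon$. We move random items into $I$ and $J$, at rates too low to be noticed. A correct ranking must then put $i$ below all the upper items or above all the lower items. By the next lemma, either outcome requires many tosses of $i$. Section 9 gives the details.

**Lemma 2 (Singling out an item).** Consider a coin algorithm that runs on uniformly random labels and almost surely outputs a permutation. Let $U$ be a set of items other than $i$, with $|x_j-x_i|\le r$ for all $j\in U$. For all $\tau\ge0$ and $\beta\in(0,1/2]$,

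$$
\mathbb P\{N_i\le\tau,\ i\text{ is ranked below all of }U\}\le\beta+\frac{4e^{c_1\tau r^2}}{\beta(|U|+1)},
$$

where $c_1$ is a constant. The same holds with "above" in place of "below".

The proof is in Section 8.

### 4.2 Lower Bound for Adapting to the Instance

The infimum defining $\mathrm{OPT}$ allows a different algorithm for each instance. A single algorithm must sometimes pay more.

**Theorem 3 (Cost of adaptation).** Let $\epsilon^{-2}\le n\le e^{1/\epsilon}$. Under either criterion, there is a finite family of interior instances such that:

1. every member has $\mathrm{OPT}(\theta)=O(n\epsilon^{-2}\log(1/\delta))$;
2. every $\delta$-correct algorithm has $T_{\mathcal A}(\theta)=\Omega(n\epsilon^{-2}\log(1/\epsilon))$ on some member.

*Proof outline.* The items form about $\epsilon^{-1/2}$ separated blocks, and about $\epsilon^{-1/2}$ items are slightly better than the rest of their blocks. An algorithm that knows how many such items each block contains can stop searching once it has found them. Without these counts, Lemma 2 applies. Section 10 gives the details.

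## 5 An Algorithm for PAC Total Ranking

Our algorithm, ProbeAndLocateRanking (PLR), first bounds the number of items in many intervals. It then uses these bounds as weights in a union bound, so that sparsely populated positions are cheap to rule out. We need three standard tools.

**Estimates.** Fix a reference item $r$. Under the ratio criterion we work with the positions $\log(\theta_j/\theta_r)$, a translation that leaves $H_\epsilon$ unchanged. Under the additive criterion we work with $\theta_j/\theta_r$. In describing and analyzing PLR we write $x_j$ for these relative positions, which lie in $[-C,C]$.

Each $x_j$ is a Lipschitz function of the probability that $j$ beats $r$. Clip the empirical winning frequency to $[\frac1{1+C},\frac C{1+C}]$ and apply Hoeffding's inequality. For any $s\ge1$, this turns $O(s)$ queries into an *estimate of precision $s$*, meaning that

$$
\mathbb P\{|\hat x-x_j|\ge t\}\le2e^{-st^2}\quad\text{for all }t>0.\tag{3}
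$$

Every estimate uses fresh queries. A comparison of an item with itself is simulated by a fair coin.

**Fallback.** Estimate all log-positions at precision $s_{\max}=4\epsilon^{-2}\log(4n/\delta)$ and sort them. Under either criterion, this errs with probability at most $\delta/2$.

**Median elimination** (Even-Dar, Mannor, and Mansour 2006). Given $m$ arms with rewards in $[0,1]$, this procedure takes $O(m\alpha^{-2}\log(1/\beta))$ samples. With probability at least $1-\beta$, it returns an arm whose mean is within $\alpha$ of the largest.

Define

$$
G=\frac{\log\log n}{\epsilon\delta},\qquad
R=\frac{\log G}{L}=1+\frac{\log(1/\epsilon)+\log\log\log n}{\log(1/\delta)}.
$$

Since $\epsilon$ is small, $G$ exceeds any constant that we need.

**Algorithm 1: Probe$(a,m,b)$**

*Input:* a center $a\in[-5C,5C]$, an integer $1\le m\le n$, and a budget $b\le n^2$.

1. Select each item independently with probability $\min\{1,G/m\}$. For each selected $j$, set $k_j=0$ and $y_j=0$. If no item is selected, return $\infty$.
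2. Take a selected item $j$ with the smallest $y_j$. Increase $k_j$ by one, obtain an estimate $\hat x$ of $x_j$ at precision $2^{k_j}$, and set $y_j\gets\max\{y_j,\ |\hat x-a|-\sqrt{2G/2^{k_j}}\}$.
3. Repeat Step 2, stopping just before the sum of the precisions would exceed $b/G^4$. Return $y=\min_jy_j$.

Call a probe *valid* if fewer than $m$ items lie in $(a-y,a+y)$. Call it *$\lambda$-sharp* if $y\ge y_0$ for every $y_0\ge0$ that satisfies

$$
G^{12}\big(1+\Phi_\lambda([a-y_0,a+y_0])\big)\le m.\tag{4}
$$

**Lemma 4.** A probe is valid with probability at least $1-2e^{-G}$. For each $\lambda\le b$, it is $\lambda$-sharp with probability at least $1-G^{-5}$.

The proof is in Section 11.

**Algorithm 2: ProbeAndLocateRanking$(\epsilon,\delta)$**

If $n\le G^{100}$, run the fallback. Otherwise, run the following epoch for $b=n\epsilon^{-2},2n\epsilon^{-2},4n\epsilon^{-2},\dots$ while $b\le ns_{\max}$. If no epoch returns a ranking, run the fallback.

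1. *Reference.* Under the ratio criterion, use item 1. Under the additive criterion, run median elimination on comparisons with item 1, using $O(n\epsilon^{-2})$ queries, to obtain $\theta_r\ge1-\epsilon$ with probability at least $15/16$.
2. *Landmarks.* Run Probe$(a,\lceil\sqrt n\rceil,b)$ for each $a\in\epsilon\mathbb Z\cap[-2C,2C]$. Call the resulting points $a\pm y$ landmarks.
3. *Counts.* Form all centers $a=z\pm2^k\in[-5C,5C]$, where $z$ is a landmark, $k\in\mathbb Z$, and $\epsilon/\log n\le2^k\le4C$. Run Probe$(a,m,b)$ for each such center and each $m\le n$ of the form $2^{2^j}$, $j\ge0$. Let $\hat m(t)$ be the smallest $m$ among these probes with $|t-a|<y$, or $n$ if there is none.
4. *Locations.* For each item $i$, take estimates $\hat x$ at precisions $s=\epsilon^{-2},2\epsilon^{-2},4\epsilon^{-2},\dots$ until the set
$$P_i=\{t\in[-C,C]: s(t-\hat x)^2\le\log(G^8\hat m(t))\}$$
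has diameter at most $\epsilon$ or is empty. Abandon the epoch if the sum of all precisions in this step would exceed $b$.
5. Return the items in decreasing order of $\inf P_i$.

**Theorem 5 (Theoretical performance of PLR).** PLR is $\delta$-correct and always stops within $O(n\epsilon^{-2}\log(n/\delta))$ queries. On every RBC instance, its expected number of queries is $O(R\,H_\epsilon(\theta))$ under the ratio criterion and $O(R\,H_{\epsilon-\epsilon^2}(\theta))$ under the additive criterion.

The proof is in Section 12. Theorems 1, 3 and 5 together give the following.

**Corollary 6.** Consider the ratio criterion and interior instances. If $\delta\le\min\{\epsilon,1/\log\log n\}$, then $\mathrm{OPT}(\theta)=\Theta(H_\epsilon(\theta))$, and PLR attains this order on every instance. If $\epsilon^{-2}\le n\le e^{1/\epsilon}$, then for every $\delta\le1/4$,

$$
\inf_{\mathcal A}\ \sup_\theta\ \frac{T_{\mathcal A}(\theta)}{\mathrm{OPT}(\theta)}=\Theta\Big(1+\frac{\log(1/\epsilon)}{\log(1/\delta)}\Big).
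$$

## 6 Examples

We return to the two cases that Ren, Liu, and Shroff (2018) set aside: close scores and random scores.

**Corollary 7.** The following hold under the additive criterion.

**(a) Two levels.** Let $\lfloor n/2\rfloor$ scores equal $1$ and the others equal $1-(1-\eta)\epsilon$, where $0<\eta\le1$. If $\delta\le\min\{\epsilon,1/\log\log n\}$, then

$$
\mathrm{OPT}(\theta)=\Theta\Big(\frac n{\epsilon^2}\min\Big\{\frac1{\eta^2}\log\frac1\delta,\ \log\frac n\delta\Big\}\Big).
$$

**(b) Even spacing.** Let the scores be evenly spaced from $1-(1-\eta)\epsilon$ to $1$. If $n^{-1/2}\le\eta\le\min\{\epsilon,\delta,(\log n)^{-2}\}$, then

$$
\mathrm{OPT}(\theta)=\Theta\Big(\frac n{\epsilon^2}\sqrt{\log n\,\log\frac1\eta}\Big).
$$

**(c) Random scores.** Draw the scores independently and uniformly from $[2/C,1]$ and normalize them. If $n\ge\epsilon^{-2}$, every $\delta$-correct algorithm needs $\Omega(n\epsilon^{-2}\log(n/\delta))$ queries on average.

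The proof is in Section 13. In (a) and (b) every permutation is correct, yet the cost ranges from $n\epsilon^{-2}\log(1/\delta)$ up to the worst-case order. Part (c) shows that PDTR is order-optimal on average under a uniform prior.

## 7 Conclusion

We gave an instance-wise lower bound for PAC total ranking and an algorithm that attains it up to the factor $R$. For $\epsilon^{-2}\le n\le e^{1/\epsilon}$, that factor is optimal. We do not know whether the term $\log\log\log n$ is needed for larger $n$. Two other questions remain open: closing the gap between $H_\epsilon$ and $H_{\epsilon-\epsilon^2}$ under the additive criterion, and finding the instance-wise cost when all queries must have the same large size $l$.

## 8 Proof of Lemma 2

We may assume that $\tau$ is an integer. Call the first $\tau$ tosses of an item its *prefix*, and let $Q_j$ be the law of the prefix of item $j$.

**Step 1: Disguising items.** Let $\mathcal Y$ be the set of prefixes whose number of heads $Z$ satisfies $|Z-\tau\mu_i|\le\sqrt{\tau\log(2/\beta)/2}$. Hoeffding's inequality gives $Q_i(\mathcal Y)\ge1-\beta$. For $y\in\mathcal Y$ and $j\in U$,

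$$
\log\frac{Q_i(y)}{Q_j(y)}
=\tau\,\mathrm{kl}(\mu_i,\mu_j)+(Z-\tau\mu_i)\log\frac{\mu_i(1-\mu_j)}{\mu_j(1-\mu_i)}
\le c_1\tau r^2+\log\frac2\beta.
$$

Here $\mathrm{kl}$ is the binary relative entropy. The inequality uses the AM–GM inequality and the fact that the biases are bounded away from $0$ and $1$.

Put $Q=Q_i(\cdot\mid\mathcal Y)$ and $p=\frac\beta4e^{-c_1\tau r^2}$. Since $Q_i(\mathcal Y)\ge1/2$, we have $Q_j\ge pQ$ for all $j\in U$. We can therefore generate the prefixes as follows. Each $j\in U$ is independently *disguised* with probability $p$, in which case its prefix is drawn from $Q$. Otherwise its prefix is drawn from $(Q_j-pQ)/(1-p)$. Call $i$ disguised if its prefix lies in $\mathcal Y$, which fails with probability at most $\beta$.

**Step 2: Symmetry among disguised items.** Condition on the set $D$ of disguised items, and suppose that $i\in D$. Condition also on:

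- the set of labels occupied by $D$, and the prefix attached to each of these labels;
- the labels and all tosses of the items outside $D$;
- the internal randomness of the algorithm.

All disguised prefixes have law $Q$. Hence the assignment of the items of $D$ to their labels is still uniform, and their later tosses are independent of this assignment.

List the labels of $D$ as follows. First come those tossed more than $\tau$ times, in the order of their $(\tau+1)$-st tosses. Then come the others, from highest to lowest in the output.

Suppose that we reveal the items behind the first $t$ listed labels, together with all their tosses. The next listed label is then determined: run the algorithm until it requests an unrevealed toss or stops. The item behind that label is therefore uniform among the remaining items of $D$. By induction, the list orders $D$ uniformly at random.

On the event in the lemma, $i$ is last in the list. So the probability of that event is at most

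$$
\beta+\mathbb E\frac1{1+\mathrm{Bin}(|U|,p)}\le\beta+\frac1{p(|U|+1)}.
$$

Reversing the output proves the statement for "above". ∎

## 9 Proof of Theorem 1

Fix a $\delta$-correct algorithm with $N<\infty$. By (2), it suffices to show that $H_\epsilon(\theta)=O(N)$.

We compare $x$ with position vectors $x'$ whose entries lie in $[\min_jx_j-2\epsilon,\ \max_jx_j+3\epsilon]$. The corresponding coins have biases $\theta'_j/2$, without renormalization. Since $\theta$ is interior and $\epsilon$ is small, these instances satisfy the RBC condition and their biases lie in $[\frac1{2C},\frac34]$. On $x'$, a correct output must order every pair whose distance exceeds the tolerance. That tolerance is $\epsilon$ under the ratio criterion and $\epsilon\max_jx'_j$ under the additive criterion.

Lemma 1 of Kaufmann, Cappé, and Garivier (2016) gives the first inequality below, for any event $E$ determined by the run. The second holds for a constant $c_0$.

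$$
\mathrm{kl}\big(\mathbb P_x(E),\mathbb P_{x'}(E)\big)\le\sum_j\mathbb E_x[N_j]\,\mathrm{kl}(\mu_j,\mu_j')\le c_0\sum_j\mathbb E_x[N_j](x_j-x'_j)^2.\tag{5}
$$

**Step 1: A baseline.** Sort the items by position and form $\lfloor n/2\rfloor$ disjoint consecutive pairs. Their gaps sum to at most $\log C$. Since $n\ge1/\epsilon$, at least half of the pairs have gap $O(\epsilon)$.

In such a pair, one item $i$ is ranked above the other item $j$ with probability at least $1/2$. After moving $i$ to $x_j-2\epsilon$, this probability is at most $\delta$. As $\mathrm{kl}(1/2,\delta)\ge L/10$, inequality (5) gives $\mathbb EN_i=\Omega(\epsilon^{-2}L)$. Hence

$$
N=\Omega(n\epsilon^{-2}L).\tag{6}
$$

**Step 2: Reduction to one item.** Let $\lambda=c_2N$ and $\sigma_i=\mathbb EN_i+\epsilon^{-2}L$. By (6), a large constant $c_2$ ensures that $\lambda\ge n\epsilon^{-2}$ and makes $\sigma_i/\lambda$ as small as we wish. We claim that $h_i(\lambda)\le c_3\sigma_i$ for a large constant $c_3$. Summing this over $i$ and using (6) proves the theorem.

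Suppose that the claim fails for $i$. Then there are intervals $I,J$ with $\min I\ge\max J+\epsilon$ and $f_i(I),f_i(J)\ge c_3\sigma_i$. We drop the subscripts on $\Phi,\rho,\sigma$. Call $B\in\{I,J\}$ *crowded* if $\log(1+\Phi(B))\ge20L$. Then

$$
\sigma\rho(B)^2\le
\begin{cases}
2\log(1+\Phi(B))/c_3&\text{if $B$ is crowded},\\
21L/c_3&\text{otherwise}.
\end{cases}\tag{7}
$$

Since $\sigma\ge\epsilon^{-2}L$, an uncrowded interval has $\rho<\epsilon/2$. As $\rho(I)+\rho(J)\ge\epsilon$, at most one interval is uncrowded, and it has the smaller $\rho$.

A crowded interval has $\Phi>1$, so it is within $\sqrt{n/\lambda}\le\epsilon$ of some item. Thus both intervals are within $\epsilon$ of an item.

**Step 3: A random perturbation.** Independently for each $j\ne i$, send $j$ to each crowded interval $B$ with probability

$$
\tfrac12\min\{1,1/(\lambda\,d(x_j,B)^2)\},
$$

where the two destinations are mutually exclusive. If there is an uncrowded interval, send $i$ to it. All other items stay in place.

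An item sent to $J$ moves to its nearest point of $J$. An item sent to $I$ moves to its nearest point of $I$ and then up by

$$
\zeta=w+\lambda^{-1/2},\qquad\text{where } w=\max\{0,\ \min I-\max_jx_j\}.
$$

Call the result $x'$. We have $w\le d(x_j,I)$ for all $j$, so $w\le\epsilon$ and $x'$ lies in the permitted range. An item $j$ sent to $B$ moves by at most $2d(x_j,B)+\lambda^{-1/2}$.

Items sent to $I$ end at least $\epsilon+\zeta$ above items sent to $J$. Under either criterion, the tolerance on $x'$ is at most $\epsilon(1+w+\zeta)<\epsilon+\zeta$. A correct output therefore puts every item sent to $I$ above every item sent to $J$. It follows that at least one of these statements holds:

- $I$ is crowded, and $i$ is ranked below all items sent to $I$.
- $J$ is crowded, and $i$ is ranked above all items sent to $J$.

Indeed, this is immediate if $i$ itself was sent to an interval. Otherwise both intervals are crowded, and if $i$ is above some item sent to $I$, then it is above all items sent to $J$.

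**Step 4: On $x'$, item $i$ is tossed often.** Let $\tau=10\sigma$ and $E=\{N_i\le\tau\}$. Fix a crowded interval $B$, and let $U$ be the set of items sent to it. In $x'$, these items are within $r=3\rho(B)+\lambda^{-1/2}$ of item $i$. By (7), for large $c_2$ and $c_3$,

$$
c_1\tau r^2\le10c_1\big(18\sigma\rho(B)^2+2\sigma/\lambda\big)\le\tfrac12\log(1+\Phi(B)).
$$

The size $|U|$ is a sum of independent indicators, with mean $M\ge(\Phi(B)-1)/2\ge(1+\Phi(B))/4$. Hence

$$
\mathbb E\frac1{1+|U|}=\int_0^1\mathbb E\,t^{|U|}\,dt\le\int_0^1e^{-M(1-t)}dt\le\frac4{1+\Phi(B)}.
$$

Apply Lemma 2 on $x'$ with $\beta=\delta/4$, and average over $x'$. The probability that $E$ and the statement for $B$ both hold is at most

$$
\frac\delta4+\frac{64}{\delta\sqrt{1+\Phi(B)}}\le\frac\delta4+64\delta^9\le\frac\delta2.
$$

Adding over the crowded intervals and including the error probability gives $q:=\mathbb E[\mathbb P_{x'}(E)]\le2\delta$.

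**Step 5: The perturbation is not noticed.** Markov's inequality gives $\mathbb P_x(E)\ge0.9$. Therefore

$$
\mathrm{kl}(\mathbb P_x(E),q)\ge\mathrm{kl}(0.9,2\delta)\ge0.9\log\frac1{2\delta}-0.33\ge\frac L5.
$$

On the other hand, $\mathbb E(x_j-x_j')^2\le9/\lambda$ for $j\ne i$. By (7), we also have $\sigma(x_i-x_i')^2\le168L/c_3+2\sigma/\lambda$. Average (5) over $x'$ and use the convexity of $\mathrm{kl}$. For large $c_2$ and $c_3$,

$$
\mathrm{kl}(\mathbb P_x(E),q)\le c_0\Big(\frac9{c_2}+\frac{168L}{c_3}+\frac{2\sigma}\lambda\Big)\le\frac L{10}.
$$

This contradiction proves the claim. ∎

## 10 Proof of Theorem 3

Let $K=\lceil\epsilon^{-1/2}\rceil$, so that $K\le2n^{1/4}$ and $K^2\le n/100$. Split the items into $K$ blocks whose sizes differ by at most one, and let $\phi_k=e^{-k/(2K)}$ for $k\in[K]$.

Mark $K$ items in total. In block $k$, marked items have score $\phi_k$ and ordinary items have score $(1-4\epsilon)\phi_k$, before normalization. The family consists of all choices of marked items. Score ratios are at most $2$, so every member is interior. Under either criterion, a correct output puts the marked items of each block above its ordinary items.

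**Step 1: Lower bound for one algorithm.** Suppose that $T_{\mathcal A}\le T$ on the whole family. Take $K$ marked coins of bias $1/2$ and $n-K$ ordinary coins of bias $(1-4\epsilon)/2$, with uniformly random labels. Assign the labels to blocks in a fixed way. In block $k$, retain each head with probability $\phi_k$, and otherwise change it to a tail. The resulting coins represent a member of the family.

Run the coin version of $\mathcal A$ on them, after a fresh random relabeling. Then output the original coins in order of their ranks *within their blocks*, breaking ties by label. This is a coin algorithm with at most $2CT$ expected tosses.

If $\mathcal A$ is correct, each marked coin has rank at most $K$ in its block. Only $K^2$ coins have such a rank. By symmetry, a fixed ordinary coin $i$ is therefore ranked below all marked coins with probability at least $0.75\cdot0.99>0.74$.

Symmetry also gives $\mathbb EN_i\le4CT/n$. With $\tau=40CT/n$ and $\beta=1/4$, Markov's inequality and Lemma 2 yield

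$$
0.64\le\frac14+\frac{16e^{O(\tau\epsilon^2)}}{K}.
$$

Thus $T=\Omega(n\epsilon^{-2}\log K)=\Omega(n\epsilon^{-2}\log(1/\epsilon))$.

**Step 2: Guessing a fixed member.** Fix a target member, so that the number of marked items in each block is known. We first guess the score of every label.

Estimate all log-positions relative to label 1 at precision $O(K^2\log n)$. On the target, all errors are below $1/(10K)$ with probability at least $1-1/n$, and sorting then reveals the blocks. This takes $O(n\epsilon^{-2})$ queries, because $\log n\le1/\epsilon$. Guess that label 1 is ordinary, which is wrong with probability $K/n$.

Now find the marked items one at a time. A *trial* runs median elimination on the remaining items of a block, using comparisons with label 1. Its accuracy is a small multiple of $\epsilon$ and its failure probability is $1/2$. The trial then estimates the candidate at precision $\epsilon^{-2}\log n$ to decide between its two possible positions. On the target, if the earlier guesses are right, this decision errs with probability at most $2n^{-4}$. Give up if any search needs more than $\lceil2\log_2n\rceil$ trials.

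A trial costs $O(n\epsilon^{-2}/K)$ queries. When the earlier guesses are right, it succeeds with constant probability. So on the target, the guess is exact with probability $1-O(K/n)$. The cost is always $O(n\epsilon^{-2}\log n)$, and its expectation on the target is $O(n\epsilon^{-2})$.

**Step 3: Verifying the guess.** Let $p_j$ be the true probability that label $j$ beats label 1, and let $\tilde p_j$ be its guessed value. One query simulates a sample from any of $2n$ arms with rewards in $[0,1]$ and means $(1\pm(p_j-\tilde p_j))/2$.

Run median elimination on these arms with accuracy $\alpha=c\epsilon$ and failure probability $\delta/4$. Estimate the mean of the returned arm to within $\alpha$, with failure probability $\delta/(4n)$. If the estimate is at most $1/2+\alpha$, sort by the guessed scores. Otherwise, or if Step 2 gave up, run the fallback.

Consider any RBC instance. If the guess is accepted and neither subroutine failed, then $|p_j-\tilde p_j|\le6\alpha$ for all $j$. For small $c$, all guessed relative log-positions are then within $\epsilon/2$ of the truth. Hence the algorithm is $\delta$-correct under both criteria.

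Verification costs $O(n\epsilon^{-2}L)$ queries. On the target, the fallback is used with probability $O(K/n)=O(1/\log n)$. The total expected cost there is $O(n\epsilon^{-2}L)$. ∎

## 11 Proof of Lemma 4

Regard the estimates for all items and all levels $k$ as drawn in advance. Put $r_k=\sqrt{2G/2^k}$. By (3), an estimate at level $k$ has error at least $r_k$ with probability at most $2e^{-2G}$.

**Validity.** Order the items by distance from $a$. With probability at least $1-e^{-G}$, one of the first $m$ is selected. Let $j$ be the first selected item.

At most $\log_2(n^2)\le e^G/2$ levels can be used. So, except with probability $e^{-G}$, we have $y_j\le|x_j-a|$ throughout. Then $y\le|x_j-a|$, and fewer than $m$ items lie in $(a-y,a+y)$.

**Sharpness.** The left side of (4) is continuous and nondecreasing in $y_0$, and eventually exceeds $n$. It is therefore enough to treat the largest $y_0$ satisfying (4), if there is one. Put $I=[a-y_0,a+y_0]$, $\Phi=\Phi_\lambda(I)$, and $d_j=d(x_j,I)$.

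At most $\Phi$ items have $d_j\le\lambda^{-1/2}$. The probability that any of them is selected is at most $G\Phi/m$.

Consider any other item $j$. The first level with $r_k\le d_j/2$ has $2^k=O(G/d_j^2)$. At that level and each later one, an error below $r_k$ forces $y_j\ge y_0$. This happens independently with probability at least $3/4$ per level. Hence the expected total precision needed to reach $y_j\ge y_0$ is $O(G/d_j^2)$.

These items satisfy $\sum_jd_j^{-2}\le\lambda\Phi$. So the selected ones need total precision $O(G^2\lambda\Phi/m)$ in expectation. While $\min_jy_j<y_0$, the probe works only on items with $y_j<y_0$. By Markov's inequality, $b\ge\lambda$, and (4),

$$
\mathbb P\{y<y_0\}\le\frac{G\Phi}m+O\Big(\frac{G^6\lambda\Phi}{mb}\Big)=O(G^{-6})\le G^{-5}.\qquad∎
$$

## 12 Proof of Theorem 5

If $n\le G^{100}$, the fallback costs $O(n\epsilon^{-2}\log G)$, which is $O(RH_\epsilon)$ by (1). Assume from now on that $n>G^{100}$.

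There are $O(\log\log n)\le G$ epochs, and each has $b\le n^2$. An epoch runs $O(G^3)\le G^4$ probes, so it costs $O(b)$ queries. Summing over epochs gives the worst-case bound.

Since $\hat m\le n$, an item is located at the latest when $s\ge4\epsilon^{-2}\log(G^8n)$. It therefore receives at most $G$ estimates in Step 4 of an epoch, of total precision $O(\epsilon^{-2}\log n)$.

**Step 1: Correctness.** Each probe uses fresh randomness, so Lemma 4 applies conditionally on its input. Some probe is invalid with probability at most $2G^5e^{-G}\le\delta/4$.

Condition on the probes of an epoch, and suppose that they are valid. Each probe with parameter $m$ covers fewer than $m$ items, so

$$
\sum_i\frac1{\hat m(x_i)}\le1+G^4.
$$

By (3), a given estimate of item $i$ yields $x_i\notin P_i$ with probability at most $2/(G^8\hat m(x_i))$. Summing over items, estimates and epochs gives at most $2G^2(1+G^4)/G^8\le\delta/4$.

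Outside these events, every located item satisfies $\inf P_i\le x_i\le\inf P_i+\epsilon$. Sorting by $\inf P_i$ then gives an $\epsilon$-ranking of the relative positions. Under the additive criterion this is also an $\epsilon$-ranking of $\theta$, since $\theta_r\le1$. The fallback adds error probability at most $\delta/2$.

**Step 2: A window for each item.** Fix the reference item, and let $H$ be the value of $H_\epsilon$ for the relative positions. Choose $\lambda$ with $\lambda+\sum_ih_i\le2H$, where $h_i=h_i(\lambda)$. For an item $i$, define

$$
u=\sup\{\min I:f_i(I)>h_i\},\qquad v=\inf\{\max J:f_i(J)>h_i\}.
$$

The definition of $h_i$ gives $u-v\le\epsilon$. Every point $t$ with $(t-x_i)^2<L/h_i$ has $f_i(\{t\})>h_i$, so

$$
\min\{u-x_i,\ x_i-v\}\ge\sqrt{L/h_i}.\tag{8}
$$

By the definition of $u$ and $v$, and by continuity at the endpoints, every interval $I$ disjoint from $(v,u)$ satisfies

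$$
\log(1+\Phi_\lambda(I))+L\le h_i\,\rho_i(I)^2.\tag{9}
$$

**Step 3: The landmarks fall inside the windows.** Consider an epoch with $b\ge\lambda$. With probability at least $1-2/G$, all its probes are valid and $\lambda$-sharp. Condition on such an outcome.

Two kinds of items can be charged the maximal precision $O(\epsilon^{-2}\log n)$.

- If $h_i\ge\epsilon^{-2}(\log n)/100$, this charge is $O(h_i)$.
- By validity, only $O(\sqrt n/\epsilon)$ items lie in the intervals $(a-y,a+y)$ of the landmark probes. Their total charge is $O(n\epsilon^{-2})$, since $1/\epsilon\le n^{0.01}$.

Let $i$ be any other item. Take $a\in\epsilon\mathbb Z\cap(u,u+\epsilon]$ and $I=[u,2a-u]$. Then $\rho_i(I)\le3\epsilon$, and (9) gives

$$
G^{12}(1+\Phi_\lambda(I))\le n^{0.12}\,n^{0.09}\le\sqrt n.
$$

By sharpness, the landmark $z=a-y$ satisfies $z\le u$. Since $x_i<a$ and $x_i\notin(a-y,a+y)$, we also have $x_i\le z$.

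**Step 4: The counts are small outside the window.** Let $t\in(u,C]$ and $\Delta=t-x_i$. By (8), $\Delta\ge\epsilon/\log n$. Choose $k$ with $\Delta\le2^k<2\Delta$. Then $a'=z+2^k$ is one of the probed centers, and $t\le a'\le x_i+3\Delta$. The interval $I'=[u,2a'-u]$ contains $t$ in its interior and has $\rho_i(I')\le6\Delta$.

Put $M=G^{12}(1+\Phi_\lambda(I'))$. If $M^2\le n$, some probed value of $m$ lies in $[M,M^2]$, and sharpness gives $\hat m(t)\le M^2$. If $M^2>n$, the same bound is trivial. By (9),

$$
\log(G^8\hat m(t))\le32RL+2\log(1+\Phi_\lambda(I'))\le1152\,R\,h_i\,(t-x_i)^2.\tag{10}
$$

By symmetry, (10) also holds for $t\in[-C,v)$.

Now suppose that $s\ge5000Rh_i$ and $|\hat x-x_i|<\frac12\sqrt{L/h_i}$. By (8), every $t\notin[v,u]$ satisfies

$$
s(t-\hat x)^2\ge1250\,Rh_i(t-x_i)^2.
$$

Then (10) gives $P_i\subseteq[v,u]$, so item $i$ is located. By (3), the condition on $\hat x$ holds with probability at least $3/4$ at each such precision. The expected total precision spent on $i$ is therefore $O(Rh_i)$.

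**Step 5: Total cost.** On the conditioning event, locating all items needs expected precision at most $c_4RH$, for a constant $c_4\ge1$. By Markov's inequality, an epoch with $b\ge8c_4RH$ returns a ranking with probability at least $1-2/G-1/8$.

Under the ratio criterion, $H=H_\epsilon(\theta)$. Under the additive criterion, rescaling the definition gives $H=\theta_r^2H_{\epsilon\theta_r}(\theta)$. This is at most $H_{\epsilon-\epsilon^2}(\theta)$ with probability at least $15/16$ in each epoch.

In both cases, once $b$ exceeds a constant multiple of the claimed bound, each epoch independently returns with probability at least $3/4$. The budgets double, the first is at most $H_\epsilon(\theta)$, and the fallback costs a constant multiple of the last. Summing the resulting geometric series proves the theorem. ∎

## 13 Proof of Corollary 7

For the upper bounds, we run PLR under the ratio criterion with tolerance $\epsilon'=-\log(1-\epsilon)$. In (a) and (b), the log-scores have spread at most $\epsilon'-\eta\epsilon$. Center an open interval $W$ of length $\epsilon'$ on their range, and let $g_i\ge\eta\epsilon/2$ be the distance from $\log\theta_i$ to the complement of $W$. Of any two intervals at distance at least $\epsilon'$, one misses $W$. Hence

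$$
h_i(\lambda)\le\frac1{g_i^2}\Big(L+\log\Big(1+\frac1\lambda\sum_j\frac1{g_j^2}\Big)\Big).\tag{11}
$$

For the lower bounds, we apply Theorem 1 under the additive criterion.

**(a)** Here $R=O(1)$. The upper bound follows from (1) and from (11) with $\lambda=n(\eta\epsilon)^{-2}$.

For the lower bound, take $I=\{1+\eta\epsilon\}$ and $J=\{1-(1-\eta)\epsilon\}$. For every $\lambda$, each item of score $1$ has $f_i(I)\ge L(\eta\epsilon)^{-2}$ and $f_i(J)\ge\epsilon^{-2}\log(n/(2\delta))$.

**(b)** Put $A=\log(1/\eta)$. For the upper bound, run PLR with confidence parameter $\eta\le\delta$, so that $R=O(1)$. For $t\ge\eta/2$, only $O(tn)$ items have $g_i\le t\epsilon$. Hence $\sum_jg_j^{-2}=O(n\epsilon^{-2}/\eta)$. With $\lambda=n\epsilon^{-2}$, bounds (1) and (11) give

$$
\sum_ih_i=O\Big(\sum_i\min\Big\{\frac A{g_i^2},\frac{\log n}{\epsilon^2}\Big\}\Big)=O\big(n\epsilon^{-2}\sqrt{A\log n}\big).
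$$

For the lower bound, it suffices to consider $\lambda\le n\epsilon^{-2}\log n$. Take $I$ and $J$ as in (a).

There are $\Omega(\sqrt{n/\log n})$ items within $\lambda^{-1/2}$ of $J$. So $f_i(J)=\Omega(\epsilon^{-2}\log n)$ for every $i$.

There are $\Omega(\eta n)$ items within $2\eta\epsilon$ of $I$, and each contributes at least $1/(4\eta^2n\log n)$ to $\Phi_\lambda(I)$. So $\Phi_\lambda(I)=\Omega(1/(\eta\log n))=\Omega(\eta^{-1/2})$.

Let $g=\sqrt{A/\log n}\in[\eta,1]$. The $\Omega(gn)$ items within $g\epsilon$ of the top score have $\rho_i(I)\le2g\epsilon$, and thus $f_i(I)=\Omega(\epsilon^{-2}\log n)$. Summing over them gives $\sum_ih_i=\Omega(n\epsilon^{-2}\sqrt{A\log n})$.

**(c)** Partition $[2/C,1]$ into cells of length between $\epsilon$ and $2\epsilon$. By a Chernoff bound and a union bound, with probability at least $1/2$ every cell contains at least $n\epsilon/2\ge\sqrt n/2$ scores. Normalization then stretches distances by a factor between $1$ and $2$.

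Every item has, within distance $O(\epsilon)$, two cells that are at least $\epsilon$ apart. Thus $h_i(\lambda)=\Omega(\epsilon^{-2}\log(n/\delta))$ for all $i$ and $\lambda$. Since the scores are exchangeable, the average cost of $\mathcal A$ equals $\mathbb E\,T_{\mathcal A}(\theta)$, and Theorem 1 completes the proof. ∎
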